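# Convergence and sharp error bounds for dual value iteration in incentive problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study value iteration on Pareto weights in dynamic incentive problems with finitely many shocks and additively separable constraints. Non-convex problems are convexified. From any convex upper bound, the iterates converge to the optimal value provided they stay pointwise bounded. We then derive three error bounds under a finite gap condition, which holds for natural starting points when the agents' payoffs are bounded. Without any Slater condition, the $n$-th iterate is attained up to $O(1/n)$ by a plan that violates no incentive constraint by more than $O(1/n)$. With a Slater margin, convergence is geometric at an explicit rate. In general, the number of iterations is bounded by an integral that measures sensitivity to the constraints. All three bounds are sharp in the worst case, the last up to constants.

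*JEL classification:* C61, C73, D82

*Keywords:* Dynamic contracts, Duality, Value iteration, Convergence rates

## 1. Introduction

Models of limited commitment and private information are often solved by value iteration, with utility promises or Pareto weights as states. Messner, Pavoni and Sleet (2012a), henceforth MPS, connect the two iterations by conjugacy. Their main result, Theorem 3, shows that in regular concave problems both converge from a coercive upper bound that the Bellman operator lowers. It gives no error bound. Later contraction theorems give geometric rates, but they rest on strict feasibility conditions that can fail in standard models. Discounting alone does not control the error, because a mistake about tomorrow's promises changes today's constraint set and may be amplified.

We work in the framework of MPS. Shocks are exogenous and take finitely many values, constraints are linear in continuation promises, and the principal is at least as patient as the agents. When a problem is not convex, our results concern its closed convexification.

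We first show that iteration from any convex upper bound converges if the iterates are pointwise bounded. If the principal is strictly more patient, boundedness near the zero weight is enough. This contains Theorem 3 of MPS and covers problems with no coercive upper bound.

Our main contribution is quantitative. It requires the gap between the iterates and the optimal value to grow at most linearly in the weights, with slope $d$. This holds for natural starting points whenever the agents' payoffs are bounded, even if the principal's payoff is unbounded below. Let $\delta$ and $\beta$ be the discount factors of the agents and the principal.

1. With no constraint qualification, the $n$-th iterate is attained up to $O(1/n)$ by a plan that violates each incentive constraint, after each history, by at most $\delta d/((1-\delta)n)$. Given $d$, this does not depend on the number of agents, shocks or constraints. The constant is asymptotically optimal among such bounds.
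2. Suppose that the constraints can be met with margin $\sigma>0$, and that the gap is measured from the value of such plans. Then the worst-case geometric rate is exactly $\max\{\beta,\ \delta(d+\sigma)/(\delta d+\sigma)\}$.
3. Let $\theta(\alpha)$ be the relaxation of the constraints that can be tolerated at accuracy $\alpha$. The number of iterations needed for a given accuracy is bounded by an integral of $1/\theta$. For every admissible convex $\theta$, an example with $\beta=\delta$ matches this bound up to constants.

All three bounds come from one construction. We abandon a finite-horizon solution at each possible date in favor of a feasible continuation, and average the resulting plans. This spreads the damage to incentives thinly over time.

Section 2 presents two examples. Sections 3 and 4 set out the framework and the operators. Section 5 contains the main theorem and the lower bounds. Section 6 treats low starting points and returns to the examples. Proofs are in the appendices.

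*Literature.* Iteration from above goes back to Abreu et al. (1990). Messner et al. (2012b) and Pavoni et al. (2018) prove that the dual operator is a contraction between bounding functions that satisfy strict inequalities. Marcet and Marimon (2019) obtain a contraction under an interiority condition, and Bloise and Siconolfi (2022) develop a related Negishi operator. Geometric convergence under strict feasibility is therefore known, as it is for abstract monotone concave operators (Du, 1990). Our addition in that case is the exact rate.

Shen et al. (2026) show, for finite action sets and bounded payoffs, that the dual equation gives the value of a problem with ex ante lotteries. We take this interpretation of convexification from them. Several of these papers allow physical state variables, which we do not.

Closest to our first bound are Gan and Majumdar (2025), who compute approximately incentive-compatible policies by iterating on value sets; see also Gan and Mandal (2026). Their iteration bound counts grid points and is exponential in the number of players. They allow actions to affect transitions, whereas our dimension-free bound uses separability. In linear control, Rungger and Tabuada (2017) relate outer iterations to relaxed constraints, and Schulze Darup and Cannon (2017) give a priori iteration counts for contractive sets. We measure violations in current utility after each history, as do Mailath et al. (2005). Cesàro averaging and mixing with a Slater point are classical devices. To our knowledge, the three bounds and their sharpness are new for dynamic incentive problems.

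## 2. Examples

Throughout, shocks follow a Markov chain on a finite set $\mathbb S$ with transition probabilities $Q(s,s')>0$.

**Example 1** (*Risk sharing with limited commitment*). This is Example 4 of MPS with autarky as the outside option. Agents $i=1,\dots,I$ have endowments $\omega_i(s)>0$ and discount factor $\delta\in(0,1)$. Their utility $v:\mathbb R_+\to\mathbb R$ is continuous, and is $C^2$ with $v'>0>v''$ on $(0,\infty)$. Total consumption cannot exceed the total endowment. Let $y_i$ be agent $i$'s current utility net of $v(\omega_i(s))$. After every shock, each agent's expected discounted net utility must be non-negative. There is no principal, so we set her payoff to zero and $\beta=\delta$.

Let $\lambda$ be the Perron root of the matrix of autarkic state prices,
$$\Pi(s,s')=\delta Q(s,s')\max_i\frac{v'(\omega_i(s'))}{v'(\omega_i(s))}.$$
Such prices are known to govern whether risk sharing is possible (Alvarez and Jermann, 2000; Bloise et al., 2013). We show that they also govern computation. Strict feasibility fails for all $\lambda\le1$. Even so, iteration from a box of payoffs converges geometrically when $\lambda\ne1$. When $\lambda=1$, its error is of exact order $1/n$.

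**Example 2** (*Hidden information*). As in Examples 2 and 3 of MPS, the shocks are distinct positive tastes that an agent observes privately. She receives $sy$, where $y=v(\text{consumption})$. The principal receives $sy-\psi v^{-1}(y)$, with $\psi>0$, and must induce truthful reports.

If $v=\log$, the Pareto value is infinite at sufficiently negative weights, so Theorem 3 of MPS cannot apply. Our convergence result covers this case when $\delta<\beta$, the discounting studied by Farhi and Werning (2007). If $v$ is bounded, we obtain a geometric rate for every $Q$.

## 3. A framework

Write $\|x\|$ for the maximum norm of a promise $x\in\mathbb R^N$, and $|\mu|$ for the sum norm of a weight $\mu\in\mathbb R^N$. Let $0<\beta<1$ and $0\le\delta\le\beta$.

After shock $s$, a menu $y$ of actions, one for each next shock, is chosen from a non-empty set $Y$. It gives the principal an expected payoff $f_s(y)$. It contributes $u_s(y)\in\mathbb R^N$ to the promises and $g_s(y)\in\mathbb R^M$ to the incentive constraints. Continuation promises enter through $N\times N$ matrices $P_{ss'}$ and $M\times N$ matrices $H_{ss'}$. Let $Z(s)$ be the closed convex hull of
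$$Z_0(s)=\{(r,u,g):\ r\le f_s(y),\ u=u_s(y),\ g\le g_s(y)\text{ for some }y\in Y\}.$$
If $Z_0(s)$ is closed and convex, as in both examples, taking the hull changes nothing. Otherwise it admits lotteries and their limits, with constraints imposed before the current draw.

A history $h=(s_0,\dots,s_t)$ has date $t$ and last shock $s_h=s_t$. Let $Q_h$ be its probability given $s_0$, and let $P_h=P_{s_0s_1}\cdots P_{s_{t-1}s_t}$.

**Assumption 1.**

(i) Each $f_s$ is bounded above by a constant $\bar f$.

(ii) For each $s$, every row of the block matrices $[P_{ss'}]_{s'\in\mathbb S}$ and $[H_{ss'}]_{s'\in\mathbb S}$ has absolute sum at most one.

(iii) There is a $\kappa_0$ with $\|P_hx\|\le\kappa_0Q_h\|x\|$ for all $h$ and $x$.

The restriction on $H$ only fixes the units of the constraints. The restrictions on $P$ hold in both cases considered by MPS. With ex ante promises, $P_{ss'}=Q(s,s')$. With ex post promises, the only non-zero row of $P_{ss'}$ is row $s'$, which equals $Q(s',\cdot)$, and $\kappa_0=1/\min Q$. Several agents give block diagonal matrices.

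**Definition 1.** A *plan* from $s$ assigns $(r(h),u(h),g(h))\in Z(s_h)$ and $x(h)\in\mathbb R^N$ to each history starting at $s$. It must satisfy
$$x(h)=u(h)+\delta\sum_{s'}P_{s_hs'}x(hs').\tag{1}$$
Its payoff $F=\sum_t\beta^tE[r_t]$ must be finite. After each $h$, we also require $\delta^j\sum_{h'}P_{h'}x(hh')\to0$, where $h'$ ranges over the $j$-step continuations of $h$. For $\sigma\in\mathbb R$, it is a *$\sigma$-plan* if at every $h$ its *slack* satisfies, componentwise,
$$g(h)+\delta\sum_{s'}H_{s_hs'}x(hs')\ge\sigma.\tag{2}$$

The limit condition says that promises equal discounted sums of utilities. We call $0$-plans *feasible*. Positive $\sigma$ is a Slater margin, while negative $\sigma$ permits violations.

**Assumption 2.** A feasible plan exists from each shock.

Let $W^{(\sigma)}(s,x)$ be the supremum of $F$ over $\sigma$-plans from $s$ with initial promise $x$, where $\sup\emptyset=-\infty$. Following MPS, define
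$$DW(s,\mu)=\sup_x\{W(s,x)+\mu\cdot x\},\qquad LV(s,x)=\inf_\mu\{V(s,\mu)-\mu\cdot x\}.$$
The Pareto values are $V^{(\sigma)}=DW^{(\sigma)}$. We write $W^*=W^{(0)}$ and $V^*=V^{(0)}$. Properties such as convexity are understood to hold for each $s$.

## 4. Primal and dual recursive formulations

For $x'=(x'_{s'})_{s'\in\mathbb S}$, let
$$R_s(x,x')=\sup\Big\{r:\Big(r,\ x-\delta\sum_{s'}P_{ss'}x'_{s'},\ -\delta\sum_{s'}H_{ss'}x'_{s'}\Big)\in Z(s)\Big\}.$$
Since $Z(s)$ is closed and $r\le\bar f$ on it, $R_s$ is upper semicontinuous and the supremum is attained when finite. The primal Bellman operator is
$$\mathscr BW(s,x)=\sup_{x'}\Big\{R_s(x,x')+\beta\sum_{s'}Q(s,s')W(s',x'_{s'})\Big\}.$$
Let $\nu_s(\mu,\eta)=\sup_{Z(s)}\{r+\mu\cdot u+\eta\cdot g\}$. This is infinite unless $\eta\ge0$, in which case it equals $\sup_Y\{f_s+\mu\cdot u_s+\eta\cdot g_s\}$. The dual operator is
$$\mathscr DV(s,\mu)=\inf_{\eta\ge0}\Big\{\nu_s(\mu,\eta)+\beta\sum_{s'}Q(s,s')V\Big(s',\frac{\delta(P_{ss'}^\top\mu+H_{ss'}^\top\eta)}{\beta Q(s,s')}\Big)\Big\}.$$
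With ex ante promises, this is operator (26) of MPS. It is monotone, preserves convexity, and is unaffected by convexification.

**Lemma 1.** *Let Assumption 1 hold and let $V$ take values in $(-\infty,\infty]$.*

(i) *Suppose $(r,u,g)\in Z(s)$, $x$ and $x'$ satisfy (1) and (2) with $\sigma=0$. If $V(s',\mu)\ge w_{s'}+\mu\cdot x'_{s'}$ for all $s',\mu$, then for all $\mu$,*
$$\mathscr DV(s,\mu)\ge r+\beta\sum_{s'}Q(s,s')w_{s'}+\mu\cdot x.$$

(ii) *If $V$ is convex and finite near $\mu=0$, then $L\mathscr DV=\mathscr BLV$. The supremum in $\mathscr BLV$ is attained when finite.*

**Proof.** See Appendix A. □

## 5. Dual value iteration

### 5.1. The main result

Fix a convex $V_0\ge V^*$, and set $V_n=\mathscr D^nV_0$ and $W_n=LV_n$. We use one condition for convergence and another for rates.

**Condition B.** For all $s$, $\limsup_nV_n(s,\mu)<\infty$ at every $\mu$. If $\delta<\beta$, this is required only for $\mu$ in a neighborhood of $0$.

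**Condition G$(\sigma,c,d)$.** The function $V_0$ is real-valued, the constants $\sigma,c,d$ are non-negative, and
$$V_k(s,\mu)\le V^{(\sigma)}(s,\mu)+c+d|\mu|\qquad\text{for all }k\ge0,\ s,\ \mu.$$

If $\mathscr DV_0\le V_0$, only $k=0$ needs checking. Section 5.2 derives both conditions from primitives. To measure errors, define
$$\|V\|_*=\sup_{s,\mu}\frac{|V(s,\mu)|}{1+|\mu|},\qquad e_n=\sup_{k\ge n}\|V_k-V^*\|_*,$$
and the *tolerance function*
$$\theta(\alpha)=\sup\{\varepsilon\in[0,\alpha]:\ \|V^{(-\varepsilon)}-V^*\|_*\le\alpha\}.$$
The function $\theta$ depends only on the sequence problem. As in MPS, $W_n$ *hypo-converges* to $W$ if $\limsup W_n(s,x_n)\le W(s,x)$ for all $x_n\to x$, and $\liminf W_n(s,x_n)\ge W(s,x)$ for some such sequence. *Epi-convergence* is hypo-convergence of the negatives.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $V_0\ge V^*$ be convex.*

(a) *Under Condition B, $W_n$ hypo-converges to $W^*$ and $V_n$ epi-converges to $V^*$. The latter convergence is uniform on compact subsets of the interior of $\{V^*<\infty\}$. Wherever $W^*$ is finite, a feasible plan attains it.*

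(b) *Under G$(0,c,d)$, for every $n\ge1$,*
$$V^*\le V_n\le V^{(-\varepsilon_n)}+\varepsilon_n|\mu|+\frac{\beta c}{(1-\beta)n},\qquad\varepsilon_n=\frac{\delta d}{(1-\delta)n}.\tag{3}$$

(c) *Under G$(\sigma,c,d)$ with $\sigma,d,\delta>0$,*
$$0\le V_n-V^*\le(d+\sigma)\rho^n|\mu|+c\sum_{k=0}^n\beta^k\rho^{n-k},\qquad\rho=\frac{\delta(d+\sigma)}{\delta d+\sigma}<1.\tag{4}$$

(d) *Under G$(0,c,d)$, for $0<\tau<e_0$, we have $e_n\le\tau$ whenever*
$$n\ge\frac8{1-\beta}\int_{\tau/8}^{e_0}\frac{\mathrm d\alpha}{\theta(\alpha)}.\tag{5}$$

**Proof.** See Appendix B. □

When $V^*$ is real-valued, Condition B is also necessary for the conclusion of (a). Part (d) turns comparative statics into rates. If $\|V^{(-\varepsilon)}-V^*\|_*=O(\varepsilon)$, convergence is geometric even without a Slater point. If this quantity is $O(\varepsilon^\gamma)$ with $0<\gamma<1$, then $e_n=O(n^{-\gamma/(1-\gamma)})$.

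### 5.2. Checking the conditions

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $V_0\ge V^*$ be convex.*

(i) *Condition B holds if $V_0$ and each $\nu_s(\cdot,0)$ are finite everywhere. If $\delta<\beta$, finiteness near $0$ suffices.*

(ii) *Suppose $\|u_s(y)\|\le(1-\delta)b$ for all $s,y$, and $V_0\le a+b|\mu|$ with $a\ge\bar f/(1-\beta)$. The choice $V_0=a+b|\mu|$ is admissible. If $\sigma\ge0$ and $\sigma$-plans exist from every shock, then G$(\sigma,c,2b)$ holds with $c=a-\min_sV^{(\sigma)}(s,0)$. In particular, it holds for $\sigma=0$.*

(iii) *If $f$ and $u$ are bounded, then $\theta(\alpha)>0$ for all $\alpha>0$, so the integral in (5) is finite.*

**Proposition 2.** *Under the hypotheses of Theorem 3 of MPS, $Z(s)=Z_0(s)$, Assumptions 1 and 2 hold after scaling the constraints, Condition B holds at all weights, and $W_n=\mathscr B^nW_0$. Their theorem is thus a special case of Theorem 1(a).*

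**Proofs.** See Appendix C. □

Part (a) does not use their lower bound on $\nu$, their requirement that $0\in\operatorname{Dom}W_0$, or a monotone start. For $\delta<\beta$, it also dispenses with coercivity. In Example 2 with $v=\log$, $\nu_s(\cdot,0)$ is finite near zero, so Proposition 1(i) applies to any convex upper bound that is finite near zero.

### 5.3. Sharpness

The problems in the next theorem are concave and deterministic. They have compact action sets, $f=0$, and monotone starts.

**Theorem 2.** *Fix $\delta\in(0,1)$.*

(i) *Let $\beta=\delta$. There is a sequence of problems satisfying G$(0,0,1)$, with growing numbers of agents, that has the following property. If the $n$-th problem satisfies $V_n\le V^{(-\varepsilon'_n)}+a_n(1+|\mu|)$, where $\varepsilon_n'\ge0$ and $a_n\to0$, then*
$$\liminf_n\,n\varepsilon_n'\ge\frac{\delta}{1-\delta}.$$

(ii) *Let $\beta\in[\delta,1)$, $\sigma,d>0$, $c\ge0$ and $\rho'\in(\delta,\rho)$. Some one-agent problem satisfies G$(\sigma,c,d)$ and has $e_n=\max\{c\beta^n,K\rho'^n\}$ with $K>0$.*

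(iii) *Let $\beta=\delta$. Let $\theta_0$ be continuous and convex on $[0,1]$, with $0<\theta_0(\alpha)\le\alpha$ for $\alpha>0$. Some one-agent problem has $e_0=1$ and $\theta=\theta_0$ on $[0,1)$, and for $0<\tau<1$ it reaches $e_n\le\tau$ only if*
$$n\ge\frac\beta{1-\beta}\int_\tau^1\frac{\mathrm d\alpha}{\theta(\alpha)}.$$
*For every positive sequence $a_n\to0$, one such problem has $e_n>a_n$ for all large $n$.*

**Proof.** See Appendix D. □

The problems in (iii) satisfy all the hypotheses of Theorem 3 of MPS. Those hypotheses therefore imply no rate for $V_n-V^*$. This is why (3) compares $V_n$ with a relaxed problem.

## 6. Extensions and applications

*Starting below the value.* Contraction theorems allow initial functions on either side of $V^*$. With a Slater margin, our sharp rate extends to low starts.

**Proposition 3.** *Let Assumptions 1 and 2 hold, with $\sigma,d,\delta>0$ and $c\ge0$. Let $\mathcal P$ be a family of $\sigma$-plans that contains the continuations of its members. Suppose that for each feasible plan, some member of $\mathcal P$ from the same shock has an initial promise within $d$ and a payoff at most $c$ lower. If $V_0(s,\mu)\ge F+\mu\cdot x$ for the payoff $F$ and initial promise $x$ of every member from $s$, then $V^*-V_n$ is at most the upper bound in (4).*

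**Proof.** See Appendix B. □

By monotonicity, (4) also bounds $V_n-V^*$ whenever $V_0$ lies below a start covered by Theorem 1(c).

*The examples.* We can now settle the rates announced in Section 2.

**Proposition 4.** *In Example 1, let $V_0=b|\mu|$, where $(1-\delta)b$ bounds all net utilities in absolute value.*

(i) *If $\lambda>1$, there are $\sigma$-plans with $\sigma>0$, and $e_n\to0$ geometrically.*

(ii) *If $\lambda<1$, there are none, but $e_n\to0$ geometrically.*

(iii) *If $\lambda=1$, there are none, and $e_n$ lies between two positive multiples of $1/n$.*

**Proposition 5.** *In Example 2, let $v$ be bounded, continuous, strictly increasing and concave. Then $e_n\to0$ geometrically from every start in Proposition 1(ii).*

**Proofs.** See Appendix E. □

## 7. Conclusion

In convex, additively separable incentive problems, dual value iteration from a convex upper bound converges whenever it stays pointwise bounded. Under a finite gap condition, it solves an $O(1/n)$-relaxed problem to accuracy $O(1/n)$ after $n$ steps. Its distance from the exact value is then governed by the sensitivity of that value to the constraints. The bounds count exact applications of the operator, not the cost of each application. We claim no rate when the gap condition fails, as it may with unbounded utilities.

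## Appendix A. Convex analysis and proof of Lemma 1

Besides biconjugation, we use three standard results on Euclidean spaces. A star denotes the convex conjugate.

**(F)** Let $\varphi,\Gamma$ be convex with values in $(-\infty,\infty]$, and let $A$ be linear. Suppose $\Gamma$ is finite and continuous at $Az$ for some $z$ with $\varphi(z)<\infty$. Then
$$\inf\{\varphi+\Gamma\circ A\}=\sup_\xi\{-\varphi^\star(-A^\top\xi)-\Gamma^\star(\xi)\},$$
and the supremum is attained if finite (Borwein and Lewis, 2006, Theorem 3.3.5).

**(W)** Proper lower semicontinuous convex functions epi-converge to another such function if and only if their conjugates epi-converge to its conjugate (Rockafellar and Wets, 1998, Theorem 11.34).

**(U)** Epi-convergence of convex functions to a proper limit is uniform on compact subsets of the interior of the limit's domain (Rockafellar and Wets, 1998, Theorem 7.17).

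**Proof of Lemma 1.** (i) For $\eta\ge0$, the expression minimized in $\mathscr DV$ is at least
$$r+\beta\sum_{s'}Q(s,s')w_{s'}+\mu\cdot\Big(u+\delta\sum_{s'}P_{ss'}x'_{s'}\Big)+\eta\cdot\Big(g+\delta\sum_{s'}H_{ss'}x'_{s'}\Big).$$
Now use (1) and (2).

(ii) Apply (F) with
$$\varphi(\mu,\eta)=\nu_s(\mu,\eta)-\mu\cdot x,\qquad A(\mu,\eta)=\big(\delta(P_{ss'}^\top\mu+H_{ss'}^\top\eta)\big)_{s'},$$
$$\Gamma(\zeta)=\beta\sum_{s'}Q(s,s')V\Big(s',\frac{\zeta_{s'}}{\beta Q(s,s')}\Big).$$
The qualification holds at $(\mu,\eta)=0$, and the infimum is $L\mathscr DV(s,x)$. Directly, $-\Gamma^\star(x')=\beta\sum_{s'}Q(s,s')LV(s',x'_{s'})$. The function $(u,g)\mapsto\sup\{r:(r,u,g)\in Z(s)\}$ is proper, concave and upper semicontinuous. Biconjugation therefore gives $-\varphi^\star(-A^\top x')=R_s(x,x')$. □

## Appendix B. Proofs of Theorem 1 and Proposition 3

Continuations of feasible plans are feasible. By Lemma 1(i) and induction, $V_0\ge V^*$ implies $V_n\ge V^*$, and hence $W_n\ge W^*$, for all $n$.

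**Proof of (a).** Call $\ell>0$ *admissible* if $\limsup_nV_n$ is finite on $\{|\mu|\le\ell\}$. This ball has finitely many vertices. By convexity, there is a $c_\ell$ such that $V_n\le c_\ell$ on the ball for all large $n$. For those $n$, Lemma 1(ii) gives $W_{n+1}=\mathscr BW_n$, and
$$W_n(s,x)\le c_\ell-\ell\|x\|.\tag{6}$$
Let $\overline W(s,x)$ be the supremum of $\limsup_nW_n(s,x_n)$ over sequences $x_n\to x$. It also satisfies (6).

Suppose $\overline W(s,x)>-\infty$. Choose $n_k\to\infty$ and $x_k\to x$ with $W_{n_k+1}(s,x_k)\to\overline W(s,x)$. Let $x'_k$ attain $\mathscr BW_{n_k}(s,x_k)$. Since $R_s\le\bar f$ and $Q>0$, (6) shows that the $x'_k$ are bounded. At a cluster point $x'$, upper semicontinuity of $R_s$ gives
$$\overline W(s,x)\le R_s(x,x')+\beta\sum_{s'}Q(s,s')\overline W(s',x'_{s'}).$$
Every term on the right is finite, so we may repeat this choice after each history. This yields triples in $Z$ and promises that satisfy (1) and (2) with $\sigma=0$. For all $T$ and all admissible $\ell$,
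$$\overline W(s,x)\le\sum_{t<T}\beta^tE[r_t]+\beta^T\big(c_\ell-\ell E\|x_T\|\big).$$
It follows that $F\ge\overline W(s,x)$ and
$$\limsup_T\beta^TE\|x_T\|\le\frac1\ell\Big(\frac{\bar f}{1-\beta}-\overline W(s,x)\Big).$$
If $\delta<\beta$, one admissible $\ell$ gives $\delta^TE\|x_T\|\to0$. If $\delta=\beta$, every $\ell$ is admissible, and letting $\ell\to\infty$ gives the same conclusion. The argument applies after every history, so Assumption 1(iii) yields the limit condition in Definition 1.

We have constructed a feasible plan, and so $\overline W(s,x)\le F\le W^*(s,x)$. Together with $W_n\ge W^*$, this proves hypo-convergence and attainment. In particular, $W^*$ is proper, concave and upper semicontinuous.

By (W), $DW_n$ epi-converges to $V^*$. For large $n$, $DW_n$ is the lower semicontinuous hull of $V_n$, and taking such hulls does not affect epi-limits. Finally, apply (U). □

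For the rates, define an *$n$-step path* to consist of triples in $Z$ at dates below $n$, together with promises $x(h)$ and real numbers $w(h)$ at dates up to $n$. At dates below $n$, it must satisfy (1), (2) with $\sigma=0$, and
$$w(h)=r(h)+\beta\sum_{s'}Q(s_h,s')w(hs').$$
A *replacement at $h$* is a $\sigma$-plan from $s_h$ whose initial promise is within $d$ of $x(h)$ and whose payoff is at least $w(h)-c$.

**Lemma 2.** *Under G$(\sigma,c,d)$, suppose $W_n(s,x)>-\infty$. There is an $n$-step path from $s$, with initial promise $x$ and initial value $W_n(s,x)$, that has a replacement at every history of date at most $n$.*

**Proof.** Since $V^{(\sigma)}\le V^*\le V_0$, all $V_k$ are real-valued and Condition B holds. Applying Lemma 1(ii) $n$ times gives a path with $w(h)=W_{n-t}(s_h,x(h))$ at date $t$.

Consider the problem with $g_s$ replaced by $g_s-\sigma$. Condition G implies $V^{(\sigma)}>-\infty$, so this problem satisfies Assumption 2. Its iterates from $V_0$ lie below $V_n$, so (a) applies to it. Hence $W^{(\sigma)}=LV^{(\sigma)}$, and $W^{(\sigma)}$ is attained where finite. Condition G and (F) now give
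$$w(h)\le c+\inf_\mu\{V^{(\sigma)}(s_h,\mu)+d|\mu|-\mu\cdot x(h)\}=c+\max_{\|\hat x-x(h)\|\le d}W^{(\sigma)}(s_h,\hat x).$$
A $\sigma$-plan attaining this maximum is a replacement. □

**Lemma 3.** *Suppose an $n$-step path with initial promise $x$ and initial value $w$ has a replacement at every history of date at most $n$. Let $p_0,\dots,p_n$ be non-negative and sum to one. There is a plan whose slack at each date $t$ is at least*
$$\sigma\sum_{k\le t}p_k-d\sum_{k>t}p_k\delta^{k-t}.\tag{7}$$
*Its initial promise is within $d\sum_kp_k\delta^k$ of $x$, and its payoff is at least $w-c\sum_kp_k\beta^k$.*

**Proof.** Let plan $k$ use the path's triples before date $k$, and follow the replacement from each history of date $k$. Recompute its earlier promises from (1).

By Assumption 1(ii) and backward induction, its promises at dates $t\le k$ differ from the path's by at most $d\delta^{k-t}$. Its slack is therefore at least $-d\delta^{k-t}$ at dates $t<k$, and at least $\sigma$ at dates $t\ge k$. Its payoff is at least $w-c\beta^k$.

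Average these plans with weights $p_k$. The sets $Z(s)$ are convex, and promises, slacks and payoffs are linear in the plan. So the average is a plan with the stated properties. □

**Proof of (b).** Let $W_n(s,x)>-\infty$. Apply Lemmas 2 and 3 with $p_0=0$ and $p_1=\dots=p_n=1/n$. The result is a $(-\varepsilon_n)$-plan with initial promise within $\varepsilon_n$ of $x$ and payoff at least $W_n(s,x)-\beta c/((1-\beta)n)$. Thus $W_n(s,x)+\mu\cdot x$ is at most the upper bound in (3). Take the supremum over $x$, noting that $DW_n=V_n$ because $V_n$ is real-valued and convex. □

**Proof of (c).** The definition of $\rho$ gives $\delta<\rho<1$ and $d\delta(1-\rho)=\sigma(\rho-\delta)$. Choose
$$p_0=\rho^n,\qquad p_k=(1-\rho)\rho^{n-k}\quad(1\le k\le n).\tag{8}$$
For $t\le n$, we have $\sum_{k\le t}p_k=\rho^{n-t}$ and
$$d\sum_{k>t}p_k\delta^{k-t}\le d(1-\rho)\rho^{n-t}\sum_{j\ge1}(\delta/\rho)^j=\sigma\rho^{n-t}.$$
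So (7) is non-negative at all dates, and the averaged plan is feasible. Taking $t=0$ bounds its promise error by $(d+\sigma)\rho^n$. Since $p_k\le\rho^{n-k}$, its payoff loss is at most $c\sum_k\beta^k\rho^{n-k}$. Conclude as in (b). □

**Proof of (d).** We have $e_0\le\max\{c,d\}$, and we may assume the integral in (5) is finite. Suppose $e_m\le\alpha$ with $\tau<\alpha\le e_0$. Since $\theta$ is non-decreasing, $\theta(\alpha/4)>0$.

The iteration started at $V_m$ satisfies G$(0,\alpha,\alpha)$. As $\delta\le\beta$, part (b) gives
$$\|V_{m+j}-V^*\|_*\le\|V^{(-\varepsilon)}-V^*\|_*+\varepsilon,\qquad\varepsilon=\frac{\beta\alpha}{(1-\beta)j}.$$
The right side is at most $\alpha/2$ for every $j$ with $\varepsilon<\theta(\alpha/4)$. The least such $j$ is at most
$$\frac{\beta\alpha}{(1-\beta)\theta(\alpha/4)}+1\le\frac{\alpha}{(1-\beta)\theta(\alpha/4)}\le\frac8{1-\beta}\int_{\alpha/8}^{\alpha/4}\frac{\mathrm d\alpha'}{\theta(\alpha')}.$$
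After that many further steps, $e_{m+j}\le\alpha/2$. Sum this bound over those $\alpha\in\{e_0,e_0/2,e_0/4,\dots\}$ that exceed $\tau$. The intervals of integration do not overlap and lie in $[\tau/8,e_0]$. □

**Proof of Proposition 3.** Truncate a feasible plan at date $n$, letting $w(h)$ be its continuation payoffs. This is an $n$-step path with replacements in $\mathcal P$. Lemma 3 with weights (8) gives a feasible plan whose Pareto payoff is lower by at most the bound in (4).

The date-$n$ continuations of the new plan are averages of members of $\mathcal P$, so $V_0$ dominates their Pareto payoffs. By $n$ applications of Lemma 1(i), $V_n$ dominates the new plan's Pareto payoff. Take the supremum over the original plan. □

## Appendix C. Proofs from Section 5.2

**Proof of Proposition 1.** (i) Choosing $\eta=0$ at each step gives
$$V_n(s,\mu)\le\sum_{t<n}\beta^tE[\nu_{s_t}(\mu_t,0)]+\beta^nE[V_0(s_n,\mu_n)],\qquad\mu_t=(\delta/\beta)^tP_h^\top\mu/Q_h.$$
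By Assumption 1(iii), $|\mu_t|\le\kappa_0|\mu|$. A convex function that is finite on this ball is bounded above on it. Condition B follows.

(ii) Choosing $\eta=0$ gives
$$\mathscr D(a+b|\cdot|)\le\bar f+(1-\delta)b|\mu|+\beta a+\delta b|\mu|\le a+b|\mu|.$$
Hence $V_k\le a+b|\mu|$ for all $k$. Every plan has $F\le a$ and $\|x\|\le b$. Therefore $V^*\le a+b|\mu|$ and $V^{(\sigma)}(s,\mu)\ge V^{(\sigma)}(s,0)-b|\mu|$, which proves the claim.

(iii) Suppose $\theta(\alpha)=0$. There are then a shock $s$, numbers $\varepsilon_j\downarrow0$, weights $\mu_j$ and $(-\varepsilon_j)$-plans with
$$F_j+\mu_j\cdot x_j>V^*(s,\mu_j)+\alpha(1+|\mu_j|).$$
We may replace each $r(h)$ by $\max\{r(h),\inf f\}$. This continuous operation preserves the convex hull of $Z_0(s)$, and hence $Z(s)$. We may also lower each $g(h)$ until (2) binds.

All coordinates of the plans are now uniformly bounded. A diagonal subsequence converges at each history to a feasible plan, with $F_j\to F$ and $x_j\to x$. Since $F+\mu_j\cdot x\le V^*(s,\mu_j)$, this contradicts the display. □

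**Proof of Proposition 2.** In the notation of MPS, $Y=\prod_{s'}C(s')$. The functions $f_s$ and $u_s$ are the $Q(s,\cdot)$-averages of their $f$ and $u$. Also, $g^m_s(y)=\sum_{s'}u^m(s',y_{s'})$ and $H^m_{ss'}=q^m_{s'}$. Scaling the constraints changes neither operator.

Their Assumption 5 makes the upper level sets of $f_s$ compact. So $f_s$ is bounded above, and the menus behind any convergent sequence in $Z_0(s)$ have a cluster point. Continuity of $u_s$ and upper semicontinuity of $f_s$ and $g_s$ then make $Z_0(s)$ closed. Their Assumption 6, applied to the function equal to $0$ at $x=0$ and $-\infty$ elsewhere, makes $Z_0(s)$ convex.

Our values and operators thus coincide with theirs. (As in their Proposition 1, discounted utility sums are understood to converge after every history.) Their Assumption 4 and $Q>0$ give Assumption 2.

Their $W_0$ is concave, upper semicontinuous and sup-coercive, with $W_0\ge\mathscr BW_0\ge W^*$. Hence $V_0=DW_0\ge V^*$ is real-valued and $LV_0=W_0$. Lemma 1(ii) gives $LV_1=\mathscr BW_0\le W_0$, so the closure $DLV_1$ of $V_1$ is at most $V_0$. A convex function whose closure is finite everywhere equals its closure. Thus $V_1\le V_0$, and by monotonicity $V_n\le V_0$ for all $n$. Condition B follows, and Lemma 1(ii) gives $W_n=\mathscr B^nW_0$. □

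## Appendix D. Proof of Theorem 2

There is a single shock. Let $Y=[0,1]^N$, $f=0$, $u(y)=(1-\delta)y$, $P$ be the identity, and $V_0(\mu)=\sum_i\mu_i^+$. In each problem below, $y=0$ is feasible. Choosing $\eta=0$ shows that $\mathscr DV_0\le V_0$. Hence G$(0,0,1)$ holds.

(i) Impose the constraints $\delta(x'_{i-1}-y_i)\ge0$ for $i=1,\dots,N$, with $x'_0:=0$. Along a $(-\varepsilon)$-plan, taking suprema over dates,
$$\sup x_i\le\sup y_i\le\sup x_{i-1}+\varepsilon/\delta.$$
At the $N$-th unit vector $\iota$, it follows that $V^{(-\varepsilon)}(\iota)\le N\varepsilon/\delta$.

Let $\xi_i^k$ be the probability that a binomial variable with parameters $k$ and $1-\delta$ is less than $i$. Then $\xi_0^k=0$, $\xi^0_i=1$ for $i\ge1$, and
$$\xi_i^{k+1}=(1-\delta)\xi^k_{i-1}+\delta\xi_i^k.$$
So the action $y_i=\xi^k_{i-1}$ with continuation $\xi^k$ satisfies the constraints and delivers $\xi^{k+1}$. Lemma 1(i) gives $V_n(\iota)\ge\xi^n_N$.

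In the $n$-th problem, take $N=\lceil(1-\delta)n+n^{2/3}\rceil$. By Chebyshev's inequality, $\xi_N^n\to1$. The assumed bound gives $\xi^n_N\le N\varepsilon'_n/\delta+2a_n$, and the claim follows.

For (ii) and (iii), let $N=1$ and impose $\delta(x'-G(y))\ge0$. Here $G$ is continuous, convex and strictly increasing, with $G(0)\le0$ and $G(1)\ge1$. By Lemma 1(ii), $W_n$ equals zero on $[0,\xi_n]$ and $-\infty$ elsewhere, where
$$\xi_0=1,\qquad\xi_{n+1}=\delta\xi_n+(1-\delta)G^{-1}(\xi_n).\tag{9}$$
Thus $V_n=\xi_n\mu^+$. By Theorem 1(a), $e_n=\xi_n-\lim_k\xi_k$.

(ii) By rescaling the agent's utility, we may take $d=1$. Let $G(y)=ky-\sigma/\delta$ with $k=(1-\delta)/(\rho'-\delta)$. The inequality $\rho'<\rho$ is equivalent to $k>1+\sigma/\delta$, so $G(1)>1$. The plan $y=0$ has slack $\sigma$, so G$(\sigma,0,1)$ holds.

Recursion (9) is affine, with slope $\rho'$ and fixed point $\xi_\infty=\sigma/(\delta(k-1))<1$. Now add $c$ to $V_0$, which adds $c\beta^n$ to $V_n$. Then G$(\sigma,c,1)$ holds, and
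$$V_n-V^*=c\beta^n+(1-\xi_\infty)\rho'^n\mu^+.$$
This gives the stated $e_n$.

(iii) The hypotheses imply that $\theta_0(0)=0$ and that $\theta_0$ is strictly increasing. Let $G(y)=y+\theta_0(y)/\delta$.

If $\bar y$ is the supremum of the actions in a $(-\varepsilon)$-plan, its promises are at most $\bar y$. The constraint then gives $\theta_0(\bar y)\le\varepsilon$. Conversely, any constant action with $\theta_0(y)\le\varepsilon$ defines a $(-\varepsilon)$-plan. Hence
$$V^{(-\varepsilon)}=\mu^+\max\{y\in[0,1]:\theta_0(y)\le\varepsilon\}.$$
So $V^*=0$, $e_n=\xi_n$, and $\theta=\theta_0$ on $[0,1)$.

Put $y_n=G^{-1}(\xi_n)$. Then $y_n\le\xi_{n+1}$ and $\xi_n-\xi_{n+1}=(1-\delta)\theta_0(y_n)/\delta$. Therefore
$$\int_{\xi_{n+1}}^{\xi_n}\frac{\mathrm d\alpha}{\theta_0(\alpha)}\le\frac{1-\delta}\delta,$$
and summing proves the lower bound.

For the last claim, let $\chi(\alpha)$ be the minimum of $1$ and the finitely many numbers $\delta/(4(1-\delta)n)$ with $2a_n\ge\alpha$. This function is positive and non-decreasing on $(0,1]$, so $\theta_0(\alpha)=\int_0^\alpha\chi$ is admissible. If $2a_n\le1$, then $\int_{a_n}^{2a_n}\mathrm d\alpha/\theta_0(\alpha)\ge2(1-\delta)n/\delta$. The lower bound then forces $e_n>a_n$. □

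## Appendix E. Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Let $a_i(s)=v'(\omega_i(s))$, and choose $\phi>0$ with $\Pi\phi=\lambda\phi$. Net utility $y_i$ requires the net transfer $v^{-1}(y_i+v(\omega_i(s)))-\omega_i(s)$. The function $v^{-1}$ is strictly convex, with positive second derivative at $v(\omega_i(s))$. So there is a $\kappa>0$ such that this transfer is at least $y_i/a_i(s)+\kappa y_i^2$ on the compact feasible range. Near zero it equals $y_i/a_i(s)+O(y_i^2)$.

At histories of date at least one, let $y(h)$ be current net utility and $U(h)=y(h)+\delta x(h)$. Then $x(h)=\sum_{s'}Q(s_h,s')U(hs')$. Below, $C$ denotes constants that depend only on primitives.

*Step 1: sensitivity when $\lambda\le1$.* Take a $(-\varepsilon)$-plan with $0\le\varepsilon\le1$, so that $U_i+\varepsilon\ge0$. Writing $s=s_h$, define
$$T(h)=\sum_i\frac{U_i(h)+\varepsilon}{a_i(s)}.$$
The resource constraint and the definition of $\Pi$ give
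$$T(h)\le C\varepsilon-\kappa\sum_iy_i(h)^2+\sum_{s'}\Pi(s,s')T(hs').$$
Let $\bar T=\sup_hT(h)/\phi(s_h)$, which is finite. Put $\Delta(h)=\bar T\phi(s_h)-T(h)$, so that $\Delta\ge0$ and $\inf\Delta=0$. Substitution yields
$$(1-\lambda)\bar T\phi(s)+\kappa\sum_iy_i(h)^2+\sum_{s'}\Pi(s,s')\Delta(hs')\le\Delta(h)+C\varepsilon.\tag{10}$$
If $\lambda<1$, letting $\Delta(h)\to0$ gives $\bar T\le C\varepsilon$.

If $\lambda=1$, multiply (10) by $a_1(s)$ and use $a_1(s)\Pi(s,s')\ge\delta Q(s,s')a_1(s')$. Iterating forward from a history $h$ of date $t$ gives
$$\sum_{j\ge0}\delta^jE\Big[\sum_iy_{i,t+j}^2\,\Big|\,h\Big]\le C(\Delta(h)+\varepsilon).$$
By Cauchy–Schwarz, $\|U(h)\|\le C\sqrt{\Delta(h)+\varepsilon}$. Since $\bar T\phi(s)=T(h)+\Delta(h)$, letting $\Delta(h)\to0$ gives $\bar T\le C\sqrt\varepsilon$.

At every history, $0\le U_i+\varepsilon\le C\bar T$. Taking $\varepsilon=0$ shows that every feasible plan has $U=0$. Hence $V^*=0$, and no positive margin is possible. Moreover, $\|V^{(-\varepsilon)}\|_*$ is at most $C\varepsilon$ if $\lambda<1$, and at most $C\sqrt\varepsilon$ if $\lambda=1$. Proposition 1(ii) and Theorem 1(d) give (ii) and the upper bound in (iii).

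*Step 2: constructions when $\lambda\ge1$.* For each $(s,s')$, select an agent $i$ who attains the maximum in $\Pi(s,s')$. Let $\zeta(s,s')\in\mathbb R^I_+$ have entry $a_i(s')\phi(s')$ for that agent and zeros elsewhere. Given numbers $0\le m_t\le m_{t+1}\le\bar m$, set at date $t$
$$U(h)=m_t\zeta(s_{t-1},s_t),\qquad x(h)=m_{t+1}\sum_{s'}Q(s_t,s')\zeta(s_t,s'),\qquad y=U-\delta x,$$
where only $x$ is defined at date zero. Promise keeping and participation hold. Also, $\sum_iy_i/a_i(s_t)=(m_t-\lambda m_{t+1})\phi(s_t)$. So there is a $K>0$ such that, for all small $\bar m$, consumption is positive and total net transfers are at most
$$\phi(s_t)\,(m_t-\lambda m_{t+1}+Km_{t+1}^2).\tag{11}$$

If $\lambda>1$, a small positive constant $m_t$ makes (11) uniformly negative. Sharing the unused goods equally gives a positive margin. Proposition 1(ii) and Theorem 1(c) then prove (i).

If $\lambda=1$, take $\bar m\le1/(2K)$ small enough that $\|x(h)\|\le b$. Set $m_{n+1}=\bar m$ and $m_t=m_{t+1}-Km_{t+1}^2$ for $1\le t\le n$. By (11), this defines an $n$-step path with $w=0$. Since $1/m_t\le1/m_{t+1}+2K$, we have $m_1\ge(1/\bar m+2Kn)^{-1}$. Lemma 1(i) gives
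$$V_n(s,\mu)\ge m_1\,\mu\cdot\sum_{s'}Q(s,s')\zeta(s,s').$$
Taking $\mu=(1,\dots,1)$ proves the lower bound in (iii). □

**Proof of Proposition 5.** By Proposition 1(ii) and Theorem 1(c), it suffices when $\delta>0$ to find a positive margin.

Let $m(s)=(\delta^jE[s_{t+j}\mid s_t=s])_{j=0}^J$. As $J\to\infty$, $E[s_{t+J}\mid s_t=s]$ tends to a positive limit that is independent of $s$. Since $m_0(s)=s$, no two of the vectors $m(s)$ are proportional when $J$ is large. Let $q(s)$ be $m(s)$ divided by its Euclidean length.

Choose $y^\circ$ in the interior of the range of $v$. For small $\kappa>0$, assign to reports $(s_1,\dots,s_t)$ the utility
$$y_t=y^\circ+\kappa\sum_{j=0}^{\min\{J,t-1\}}q_j(s_{t-j}).$$
These utilities lie in a compact subset of that interior, so the principal's payoff is finite. A type $s$ who reports $\hat s\ne s$ once loses $\kappa\,m(s)\cdot(q(s)-q(\hat s))$. By Cauchy–Schwarz this is positive, and it does not depend on the history. This is the required margin.

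If $\delta=0$, then $\mathscr DV$ depends on $V$ only through the additive term $\beta\sum_{s'}Q(s,s')V(s',0)$. It is then a $\beta$-contraction in $\|\cdot\|_*$, and Theorem 1(a) identifies the limit of the iterates as $V^*$. □

## References

Abreu, D., Pearce, D., Stacchetti, E., 1990. Toward a theory of discounted repeated games with imperfect monitoring. Econometrica 58, 1041–1063.

Alvarez, F., Jermann, U., 2000. Efficiency, equilibrium, and asset pricing with risk of default. Econometrica 68, 775–797.

Bloise, G., Reichlin, P., Tirelli, M., 2013. Fragility of competitive equilibrium with risk of default. Review of Economic Dynamics 16, 271–295.

Bloise, G., Siconolfi, P., 2022. A Negishi approach to recursive contracts. Econometrica 90, 2821–2855.

Borwein, J., Lewis, A., 2006. Convex Analysis and Nonlinear Optimization, second ed. Springer.

Du, Y., 1990. Fixed points of increasing operators in ordered Banach spaces and applications. Applicable Analysis 38, 1–20.

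Farhi, E., Werning, I., 2007. Inequality and social discounting. Journal of Political Economy 115, 365–402.

Gan, J., Majumdar, R., 2025. Value-set iteration: Computing optimal correlated equilibria in infinite-horizon multi-player stochastic games. arXiv:2506.07186.

Gan, J., Mandal, D., 2026. Subprocess-constrained Markov decision processes. arXiv:2611.21471.

Mailath, G., Postlewaite, A., Samuelson, L., 2005. Contemporaneous perfect epsilon-equilibria. Games and Economic Behavior 53, 126–140.

Marcet, A., Marimon, R., 2019. Recursive contracts. Econometrica 87, 1589–1631.

Messner, M., Pavoni, N., Sleet, C., 2012a. Recursive methods for incentive problems. Review of Economic Dynamics 15, 501–525.

Messner, M., Pavoni, N., Sleet, C., 2012b. Contractive dual methods for incentive problems. IGIER Working Paper 466.

Pavoni, N., Sleet, C., Messner, M., 2018. The dual approach to recursive optimization: Theory and examples. Econometrica 86, 133–172.

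Rockafellar, R.T., Wets, R., 1998. Variational Analysis. Springer.

Rungger, M., Tabuada, P., 2017. Computing robust controlled invariant sets of linear systems. IEEE Transactions on Automatic Control 62. arXiv:1601.00416.

Schulze Darup, M., Cannon, M., 2017. On the computation of λ-contractive sets for linear constrained systems. IEEE Transactions on Automatic Control 62. arXiv:1606.02919.

Shen, C., Kübler, F., Zhou, Z., 2026. Recursive contracts in non-convex environments. arXiv:2511.20303.
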